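# THE BEST CONSTANT IN THE STRONG APPROXIMATION OF UNIFORM AND WEIGHTED TAIL QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

The infimum over all couplings of the almost sure error constant in the Kiefer process approximation of the uniform quantile process is identified by a deterministic variational formula. It lies between 0.158 and 0.356 times the constant of the classical construction, which is therefore not optimal. The corresponding constant is found for tail quantile processes based on regularly varying numbers $k_n$ of order statistics, with or without mild power weights. We also determine the exact upper limit in the tail Bahadur–Kiefer theorem of Einmahl and Mason, under their conditions on $k_n$. It changes form at $k_n=(\log n)^4$.

**1. Introduction and statements of results.** Take independent uniform $(0,1)$ variables $U_1,U_2,\dots$. The first $n$ have order statistics $U_{1,n}\le\dots\le U_{n,n}$, empirical distribution function $G_n$ and quantile function $U_n(t)=U_{\lceil nt\rceil\vee1,n}$. Put
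$$\alpha_n(t)=n^{1/2}\{G_n(t)-t\},\qquad \beta_n(t)=n^{1/2}\{U_n(t)-t\},\qquad l_n=\log\log(n\vee3).$$

Theorem 4 of Einmahl and Mason (EM) (1988) approximates weighted quantile and tail quantile processes by Gaussian sums. Their Theorem 5 bounds
$$R_n(k_n)=\sup_{0\le t\le k_n/n}|\alpha_n(t)+\beta_n(t)|.$$
We determine how far these two theorems can be improved. Earlier work is discussed after the statements.

*We always assume the conditions of their Theorem 5:*
$$0<k_n\le n,\qquad k_n\uparrow,\qquad t_n:=k_n/n\downarrow\gamma\in[0,1],\qquad k_n/l_n\to\infty.\tag{1.1}$$
Let $\sigma^2(t)=\max_{0\le s\le t}s(1-s)$, $a_n=\sigma(t_n)(2nl_n)^{1/2}$, $d_n=2l_n+\log k_n$ and
$$\rho_n=\max_{0\le y\le1}\{ya_n(d_n-2l_ny^2)\}^{1/2}.\tag{1.2}$$

Write $r_n=n^{-1/2}(k_nl_n)^{1/4}d_n^{1/2}$. For $\gamma=0$, EM show that $\limsup R_n(k_n)/r_n\le2^{1/4}$ with probability 1 (wp 1), and that equality holds if $(\log k_n)/l_n\to\infty$. The exact result is as follows.

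THEOREM 1. *Under* (1.1), *wp* 1,
$$\limsup_{n\to\infty}n^{1/2}R_n(k_n)/\rho_n=1.$$
*In particular, if $\gamma=0$ and $(\log k_n)/l_n\to c<\infty$, then wp* 1,
$$\limsup_{n\to\infty}R_n(k_n)/r_n=\begin{cases}(4(c+2)/27)^{1/4},&0\le c\le4,\\ 2^{1/4}(c/(c+2))^{1/2},&c\ge4.\end{cases}$$

By a *coupling* we mean any joint construction of $U_1,U_2,\dots$ and a sequence of independent Brownian bridges $B_1,B_2,\dots$. For $0\le\mu<1/2$, its error is
$$\Delta_n=\sup_{1/(n+1)\le t\le t_n}(t_n/t)^\mu\Big|n^{1/2}\beta_n(t)-\sum_{i=1}^nB_i(t)\Big|.$$

The best constant is defined as follows. For $0<u_1<\dots<u_p$ and $z\in\mathbb R^p$, set
$$|z|_u^2=\sum_{i<p}\frac{u_iu_{i+1}}{u_{i+1}-u_i}(z_i-z_{i+1})^2+u_pz_p^2.\tag{1.3}$$
This equals $\int\varphi'^2$ for the polygon $\varphi$ through $(0,0)$ and the points $(1/u_i,z_i)$. For compactly supported step functions $g_1,\dots,g_p$ on $\mathbb R$, with total variations $V(g_i)$, define $N(g,z)\ge0$ by
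$$N(g,z)^2=\sum_{i,j}(u_i\wedge u_j)\int g_i(x-z_i)g_j(x-z_j)\,dx.$$
For $0\le b\le1/4$, let
$$\kappa(b)=\sup\frac{N(g,z)-N(g,0)}{\sum_iu_i^bV(g_i)},\tag{1.4}$$
where the supremum is over all $p$, all $0<u_1<\dots<u_p=1$, all $|z|_u\le1$ and all $g\ne0$. Our main result is the following.

THEOREM 2. *Let $k_n$ satisfy* (1.1) *and be regularly varying with index $a\in[0,1]$. Suppose that either $\mu=0$, or*
$$0<\mu<1/4,\qquad\gamma=0,\qquad l_nk_n^\mu=o(\rho_n).$$
*Put $b=a/4+(1-a)\mu$.*

(I) *For every coupling, $\limsup\Delta_n/\rho_n\ge\kappa(b)$ wp* 1.

(II) *For every $\varepsilon>0$ there is a coupling with $\limsup\Delta_n/\rho_n\le\kappa(b)+\varepsilon$ wp* 1.

(III) *We have $0.158<40^{-1/2}\le\kappa(b)\le2^{-1/2}3^{-5/8}<0.356$.*

The choice $k_n=n$, $\mu=0$ covers the whole quantile process, since the range $t<1/(n+1)$ adds only $O(l_n)$ to $\Delta_n$.

COROLLARY. *The infimum of the numbers $c$ for which some coupling satisfies*
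$$\limsup_{n\to\infty}\frac{n^{1/4}}{(\log n)^{1/2}l_n^{1/4}}\sup_{0\le t\le1}\Big|\beta_n(t)-n^{-1/2}\sum_{i=1}^nB_i(t)\Big|\le c\quad\text{wp 1}$$
*equals $2^{-1/4}\kappa(1/4)$.*

For heavier weights, the smallest observations determine the answer.

THEOREM 3. *Assume* (1.1), *$0<\mu<1/2$ and $\rho_n=o(l_nk_n^\mu)$. Then every coupling has $\limsup\Delta_n/(l_nk_n^\mu)\ge1$ wp* 1, *and some coupling gives equality.*

REMARK 1. If $\gamma=0$ and $k_n$ is regularly varying with positive index, Theorems 2 and 3 cover every $\mu\ne1/4$ in $[0,1/2)$. We have no closed form for $\kappa(b)$, and we do not claim that $\varepsilon=0$ is possible in Theorem 2.

REMARK 2. Theorem 4(II) of EM concerns $k_n^{-1/2}\Delta_n$ with $\mu=1/2-\nu$, apart from the truncated range $t<1/(n+1)$ and the use of Wiener processes for bridges. The invertible map $B\mapsto B(t)+\int_0^tB(s)(1-s)^{-1}ds$ turns bridges into Wiener processes. When $\gamma=0$, it changes $\Delta_n$ by $O(t_na_n)$. This is $o(\rho_n)$ if $k_n=O(n^{4/5})$, so in that range Theorems 2 and 3 also hold for independent Wiener processes.

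REMARK 3. The construction of Csörgő and Révész (1978) combines Kiefer (1970) with a strong approximation of $\alpha_n$. It gives $c=2^{-1/4}$ in the Corollary. The closest earlier work is that of Deheuvels (1997, 1998), who proved that the order of this error cannot be improved; see also the account in Kevei and Mason (2016). The idea of obtaining a lower bound by comparing local increments of the two processes is his. To our knowledge, the best constant has not been determined before.

Theorem 1 is due to Kiefer (1970) for $k_n=n$ and to EM for $(\log k_n)/l_n\to\infty$. Related ratio laws are in Deheuvels and Mason (1990). The maximization in (1.2) extends the one behind the pointwise constant of Kiefer (1967); see Deheuvels and Mason (1992). Constructing couplings from the marginal theorem of Strassen (1965) is a standard device; cf. Berkes and Philipp (1979).

**2. Proofs of the theorems.** The letter $C$ denotes absolute constants, while $C'$ may depend on fixed parameters. We use the following known results.

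FACT 1 [Castelle and Laurent-Bonvalot (1998), Theorem 2.2]. *The $U_i$ can be constructed with a Kiefer process $K$ so that, for $3/n\le t\le1$ and $x>0$,*
$$P\Big(\max_{m\le n}\sup_{s\le t}|m^{1/2}\alpha_m(s)-K(m,s)|>(x+C\log(nt))\log(nt)\Big)\le Ce^{-x/C}.$$

FACT 2 [Mason and van Zwet (1987)]. *For each $n$, $\alpha_n$ can be constructed with a Brownian bridge $B$ so that, for $1/n\le t\le1$ and $x>0$,*
$$P\Big(\sup_{s\le t}n^{1/2}|\alpha_n(s)-B(s)|>x+C\log(nt)\Big)\le Ce^{-x/C}.$$

FACT 3 [Kiefer (1972); EM, Theorem 2 and Lemma 7]. *Wp* 1, *$\limsup nU_{m,n}/l_n=1$ for each fixed $m$. Also, for all large $n$, $|\beta_n(t)|\le C(tl_n)^{1/2}$ on $[l_n/n,1]$.*

FACT 4 [Orey and Pruitt (1973)]. *For a Brownian sheet $W$ and a rectangle $R$ of area $|R|$, the increments over subrectangles satisfy*
$$P\Big(\sup_{R'\subset R}|W(R')|>4x|R|^{1/2}\Big)\le4e^{-x^2/2}.$$

FACT 5 [see Ledoux and Talagrand (1991) for concentration]. *Let $\xi$ be a standard Gaussian vector and $m$ the median of $|\xi|$. Then $P(|\xi|\ge m+x)\le\frac12e^{-x^2/2}$ for $x\ge0$. For symmetric $F$, the Cameron–Martin formula gives $P(\xi\in h+F)\ge e^{-|h|^2/2}P(\xi\in F)$.*

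FACT 6 [Strassen (1965)]. *Let $P$ be a law on a Euclidean space $H$, and let $\mathcal R\subset H^2$ be closed. Suppose $P(F_1)+P(F_2)\le1$ whenever $F_1,F_2$ are compact and $F_1\times F_2$ misses $\mathcal R$. Then $\mathcal R$ carries a law with both marginals $P$.*

After three lemmas we prove Theorem 1, then parts (I), (III) and (II) of Theorem 2, and then Theorem 3.

Extend $k_n$ linearly to real $n$, and put $h_n=a_n/n$. For large $n$, the maximum in (1.2) is attained at $y_n=1\wedge(d_n/(6l_n))^{1/2}\ge3^{-1/2}$. Hence
$$\rho_n^2\asymp a_nd_n,\qquad l_n=o(\rho_n),\qquad\rho_n=o(a_n),\qquad t_n/h_n\asymp(k_n/l_n)^{1/2}.\tag{2.1}$$
For $n\le m\le\lambda n$ we have $1+o(1)\le\rho_m/\rho_n\le\lambda^{1/4}+o(1)$.

Let $W$ be a Brownian sheet on $[0,\infty)\times\mathbb R$. For $0\le t\le1$, write
$$K(u,t)=W(u,t)-tW(u,1),\qquad Q_n(t)=-n^{1/2}\beta_n(t),$$
$$D(u,t)=W\big(u,t-K(u,t)/u\big)-W(u,t).$$
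Every Kiefer process has this form on an enlarged space.

LEMMA 1. *Fix $\lambda\ge1$. Wp* 1, *uniformly over rectangles $R=J\times I\subset[0,\lambda n]\times[-\lambda t_n,\lambda t_n]$:*

(i) *$|W(R)|\le C(|R|l_n)^{1/2}+o(a_n)$, and the same holds for $K(R)$ if $I\subset[0,1]$;*

(ii) *$|W(R)|\le C(|R|d_n)^{1/2}+o(\rho_n)$, provided $|I|\le\lambda h_n$.*

PROOF. Fix $\varepsilon,\delta>0$ and let $n=2^j$. Each rectangle with sides at most $\varepsilon n$ and $\delta t_n$ lies in one of $O(1)$ rectangles with sides $2\varepsilon n$ and $2\delta t_n$. With $h_n$ in place of $t_n$, $O(k_n^{1/2})$ rectangles suffice. Apply Fact 4, with $x^2=4l_n$ and $x^2=2d_n$ respectively, and the Borel–Cantelli lemma. Then let $\varepsilon,\delta$ run through the powers of 2. For $K$, use $K(R)=W(R)-|I|W(J\times[0,1])$ and the case $k_n=n$. □

Put $\psi_n(t)=(ntl_n)^{1/4}d_n^{1/2}\asymp(t/t_n)^{1/4}\rho_n$. For $1<\theta\le2$, $n/\theta\le u\le\theta n$ and $t\le2t_n\wedge1$, part (i) followed by part (ii) gives
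$$\begin{aligned}|D(n,t)|&\le C\psi_n(t)+o(\rho_n),\\ |D(u,t)-D(n,t)|&\le C(\theta-1)^{1/4}\psi_n(t)+o(\rho_n).\end{aligned}\tag{2.2}$$

LEMMA 2. *The $U_i$ and $W$ can be constructed so that wp* 1, *uniformly in $t\le t_n$,*
$$n^{1/2}\alpha_n(t)=K(n,t)+o(\rho_n),\qquad Q_n(t)=K(n,t)+D(n,t)+o(\rho_n).\tag{2.3}$$
*If $l_n\log k_n=o(\rho_n)$, the construction of Fact* 1 *has this property. In any case, the construction of Fact* 1 *satisfies wp* 1, *for large $n$ and all $t$, with $x=nt\vee3$,*
$$|Q_n(t)-K(n,t)|\le C\{(xl_n)^{1/4}(l_n+\log x)^{1/2}+l_n\log^2x\}.\tag{2.4}$$

PROOF. We prove the first relation in (2.3) on $[0,2t_n\wedge1]$. Fact 1 gives the error $O((l_n+\log k_n)\log k_n)$, which suffices if $l_n\log k_n=o(\rho_n)$.

In general, construct the time blocks $(2^i,2^{i+1}]$ independently. Let $k,l,t$ be the values of $k_n,l_n,t_n$ at $n=2^i$, and put $w=k/l$. If $w>l^{1/2}$, use Fact 1 and note that $\log k\le3\log w$.

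Otherwise cut the block into $\lceil w\rceil$ nearly equal pieces, use Fact 2 on each, and fill in the Kiefer process between their endpoints. On $[0,2t\wedge1]$, the errors of the pieces sum to $O(w\log k+l)=O(l)$. Each piece has expected count $O(l)$ in this interval. By the binomial tail bound and Fact 4, both processes move by $O(l)$ within a piece. In either case, the error within the block is $O(l\log^2w)$ outside an event of probability $O(i^{-2})$.

For $2^j<n\le2^{j+1}$, take $r=\lceil\log_2w\rceil$, with $w$ evaluated at $2^j$. The first $2^{j-r}$ observations have expected count $O(l_n)$ in $[0,2t_{2^j}]$, so they and their Gaussian counterpart contribute $O(l_n)$. The function $l\log^2(e^2+k/l)$ increases in both variables. The total error is therefore $O(l_n\log^3(k_n/l_n))=o(\rho_n)$.

Next, $Q_n(t)=n^{1/2}\alpha_n(U_n(t))+O(1)$. By Fact 3, $U_n(t)-t=O(h_n)$ on $[0,t_n]$, and $h_nW(n,1)=O(l_n)$. Thus
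$$Q_n(t)=K(n,t)+W(n,U_n(t))-W(n,t)+o(\rho_n).$$
By Lemma 1, the right side is $K(n,t)+O(\rho_n)$. Hence $U_n(t)=t-K(n,t)/n+o(h_n)$, and a second use of Lemma 1 gives (2.3).

For (2.4), both terms on the left are at most $Cl_n$ when $x\le l_n$. Otherwise Fact 3 gives $n|U_n(t)-t|\le C(xl_n)^{1/2}\le Cx$. Apply Facts 1 and 4 at dyadic $n$ and at the $O(\log n)$ dyadic values of $x$. On $[0,Cx/n\wedge1]$, the approximation error is then at most $C(l_n+\log x)\log x$. The increments of $K(n,\cdot)$ there over length $C(xl_n)^{1/2}/n$ are at most $C(xl_n)^{1/4}(l_n+\log x)^{1/2}$. □

Fix $u$, $g$ and $z\in\mathbb R^p$, with $u_p=1$. For a field $F$, define
$$\zeta_n(t)=\Big(-\frac{K(nu_i,t)}{nu_ih_n}\Big)_{i\le p},\qquad L_n(F,t,z)=-\sum_i\int F\big(nu_i,t+y_nh_n(x+z_i)\big)\,dg_i(x).$$
The variable $L_n(W,t,z)$ is centered Gaussian with variance $y_na_nN(g,z)^2$. It depends only on the white noise in a strip of width $O(h_n)$ about $t$. By time inversion, $2l_n|\zeta_n(t)|_u^2$ is $t(1-t)/\sigma^2(t_n)$ times a $\chi_p^2$ variable.

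LEMMA 3. *Let $n$ run through the powers of $\Lambda>1$.*

(I) *Wp* 1, *uniformly in $t\le t_n$, we have $|\zeta_n(t)|_u\le1+o(1)$ and*
$$L_n(W,t,z)^2\le N(g,z)^2y_na_n\big(d_n-2l_n|\zeta_n(t)|_u^2\big)+o(\rho_n^2).\tag{2.5}$$

(II) *Let $|z|_u=1$ and $0<\varepsilon<1$, and let $\Lambda$ be large enough. Put $s_n=t_n\wedge\frac12$ and $I_n=[(1-1/\Lambda)s_n,s_n]$. Wp* 1, *for infinitely many $n$, some $t$ in the middle third of $I_n$ satisfies*
$$|\zeta_n(t)-y_nz|_u\le\varepsilon,\qquad L_n(W,t,z)\ge(N(g,z)-\varepsilon)\rho_n.\tag{2.6}$$

PROOF. Assume $N=N(g,z)>0$, since otherwise the assertions about $L_n$ are trivial.

(I) The first assertion follows from the chi-square tail on a grid of mesh $\delta t_n$ and Lemma 1, on letting $\delta\downarrow0$.

The covariance of $K(nu_i,t)$ and $L_n(W,t,z)$ is $O(a_n)=o((k_na_n)^{1/2})$. Therefore
$$2l_n|\zeta_n(t)|_u^2+L_n(W,t,z)^2/(y_na_nN^2)$$
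is the squared length of a centered Gaussian vector in $\mathbb R^{p+1}$ whose covariance is at most $1+o(1)$ times the identity. For large $n$, it exceeds $(1+2\delta)d_n$ with probability at most $e^{-(1+\delta)d_n/2}$. These probabilities are summable over $n$ and over a grid of mesh $\delta h_n$, which has $O(k_n^{1/2})$ points. Apply Lemma 1 and let $\delta\downarrow0$.

(II) Let $W^\circ$ be the restriction of the noise to times in $(n/\Lambda,n]$, and put $t^\circ=\min I_n$. Define $\zeta_n^\circ$ like $\zeta_n(t)$, with $K(v,t)$ replaced by
$$W^\circ(v,t^\circ)-t^\circ W^\circ\big([0,v]\times([0,1]\setminus I_n)\big).$$
By Lemma 1, both $|\zeta_n(t)-\zeta_n^\circ|_u$ and $|L_n(W-W^\circ,t,z)|/\rho_n$ are eventually at most $C'\Lambda^{-1/2}$ on $I_n$. Here $C'$ is independent of $\Lambda$, so this bound can be made less than $\varepsilon/2$.

As $\Lambda\to\infty$, the covariance matrix of $(2l_n)^{1/2}\zeta_n^\circ$ tends to $(1/(u_i\vee u_j))$, uniformly in $n$. Apply Fact 5 to the ball of radius $\varepsilon/4$ about $(y_n-\varepsilon/4)z$. For large $\Lambda$, it gives a $c>0$ such that eventually
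$$P(|\zeta_n^\circ-y_nz|_u\le\varepsilon/2)\ge e^{-(y_n^2-c)l_n}.$$

The middle third of $I_n$ contains a number of order $(k_n/l_n)^{1/2}$ of points whose strips are disjoint and lie in $I_n$. The corresponding variables $L_n(W^\circ,t,z)$ are independent of each other and of $\zeta_n^\circ$. For large $n$, each exceeds $(N-\varepsilon/2)\rho_n$ with probability at least $\exp(-d_n/2+l_ny_n^2)$.

So the event concerning $\zeta_n^\circ$ and at least one exceedance occur together with probability at least $l_n^{-1/2}e^{-(1-c)l_n}/C'$. These events are independent for different $n$, and their probabilities have infinite sum. □

PROOF OF THEOREM 1. By (2.3), we may replace $n^{1/2}R_n(k_n)$ by $\sup_{t\le t_n}|D(n,t)|$. Take $p=1$, so that
$$D(n,t)=W(n,t+h_n\zeta_n(t))-W(n,t).$$
Apply (2.5) with $z=0$ and $g$ the indicator of the interval between 0 and $x$, for $x$ in increasingly fine finite nets of $[-2,2]$. Choosing $x$ near $\zeta_n(t)/y_n$ and using Lemma 1, we get
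$$D(n,t)^2\le|\zeta_n(t)|a_n(d_n-2l_n\zeta_n(t)^2)+o(\rho_n^2)\le(1+o(1))\rho_n^2$$
along the powers of $\Lambda$. Now use (2.2) and let $\Lambda\downarrow1$.

For the lower bound, use (2.6) with $z=1$, $g=1_{(-1,0]}$ and integer $\Lambda$. With Lemma 1, it gives $D(n,t)\ge(1-C\varepsilon^{1/2})\rho_n$ for some $t\le t_n$, infinitely often. The explicit constants follow by inserting $y_n$ in (1.2). □

PROOF OF THEOREM 2, PART (I). Given a coupling, extend $-\sum_{i\le n}B_i$ to a Kiefer process $K'$ with sheet $W'$. Adjoin the sheet $W$ of Lemma 2, using its conditional law given the $U_i$.

By continuity and dilation in $x$, it suffices in (1.4) to consider rational $u_i$ and $|z|_u=1$. Fix such $u,z,g$. Take $\Lambda$ to be a large multiple of the denominators of the $u_i$. Work on the event $\{\limsup\Delta_n/\rho_n<c\}$, and consider the pairs $(n,t)$ in (2.6).

At the finitely many points $t'=t+O(h_n)$ entering $L_n$, (2.3) and Lemma 1 give
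$$Q_{nu_i}(t')=W\big(nu_i,t'+h_n\zeta_{n,i}(t)\big)-t'W(nu_i,1)+o(\rho_n).$$
Since $\int dg_i=0$, the linear term contributes $O(l_n)$ to $L_n$. By (2.6) and Lemma 1, with $C'$ depending only on $u,z,g$,
$$L_n(Q,t,0)\ge(N(g,z)-C'\varepsilon^{1/2})\rho_n.$$

On our event, $K'(nu_i,t)-K(nu_i,t)=O(\rho_n)=o(a_n)$. The vector $\zeta_n'(t)$ formed from $K'$ therefore has $|\zeta_n'(t)|_u\ge y_n-2\varepsilon$. Applying (2.5) to $W'$ yields
$$L_n(K',t,0)\le(N(g,0)+C'\varepsilon^{1/2})\rho_n.$$

Finally, $t'\le t_n\le t_{nu_i}$, and $\rho_n$ is regularly varying with index $a/4$. Thus
$$|Q_{nu_i}(t')-K'(nu_i,t')|\le c\rho_{nu_i}(t_n/t_{nu_i})^\mu=c(u_i^b+o(1))\rho_n.$$
Combining the last three displays and letting $\varepsilon\downarrow0$ gives $N(g,z)-N(g,0)\le c\sum u_i^bV(g_i)$. Our event is therefore null whenever $c<\kappa(b)$. □

PROOF OF THEOREM 2, PART (III). Take $u=(4/5,1)$, $z=(1/2,0)$ and $g_1=-g_2=1_{(0,1/2]}$. Then $|z|_u=1$, $N(g,z)^2=9/10$ and $N(g,0)^2=1/10$. The denominator in (1.4) is at most 4, which proves the lower bound.

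Since $\kappa$ is nondecreasing, take $b=1/4$ for the upper bound. Normalize $\pi_i=u_i^{1/4}V(g_i)$ to have sum 1, and put $v_i=1/u_i$. The function $g_j$ is within $V(g_j)/4$ of a constant. Hence translating $g_i$ by $s$ changes $\int g_ig_j$ by at most $|s|V(g_i)V(g_j)/4$. With $\varphi$ as after (1.3),
$$N(g,z)^2-N(g,0)^2\le\frac12\sum_{v_i<v_j}\pi_i\pi_jv_i^{1/4}v_j^{-3/4}|z_i-z_j|\le\frac12\int|\varphi'|f,$$
where $f(v)=\sum_{v_i<v<v_j}\pi_i\pi_jv_i^{1/4}v_j^{-3/4}$.

Let $X_1,\dots,X_4$ be independent, each equal to $v_i$ with probability $\pi_i$. Then
$$\int f^2=E\big[(X_1X_2)^{1/4}(X_3X_4)^{-3/4}\big((X_3\wedge X_4)-(X_1\vee X_2)\big)^+\big].$$
The integrand is nonzero with probability at most $1/6$. It is bounded by $\max_{0\le r\le1}r^{1/2}(1-r)=2\cdot3^{-3/2}$. Thus $\int f^2\le3^{-5/2}$, and the Cauchy–Schwarz inequality gives
$$\big((N(g,z)-N(g,0))^+\big)^2\le\tfrac12\,3^{-5/4}.\qquad\square$$

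PROOF OF THEOREM 2, PART (II). Write $\kappa=\kappa(b)<1$. We need two more lemmas. The first turns a geometric bound into a coupling, and the second supplies that bound.

LEMMA 4. *Let $S,T$ be linear maps from a Euclidean space $H$ to a normed space. Suppose their images of the unit ball are at Hausdorff distance at most* 1. *Then there are standard Gaussian vectors $\xi,\eta$ in $H$ and a constant $c_0$ such that wp* 1,
$$\|S\xi-T\eta\|\le(|\xi|\vee|\eta|)+c_0.$$

PROOF. Let $P$ be the standard Gaussian law and $m$ the median of the norm. Put $c_0=2m(\|S\|\vee\|T\|)$, and let $\mathcal R$ be the set of pairs satisfying the inequality.

Suppose that nonempty compact sets $F_1,F_2$ have a product missing $\mathcal R$. By symmetry, assume $r=\operatorname{dist}(0,F_1)\ge\operatorname{dist}(0,F_2)$. Then $r>m$, since otherwise the two nearest points would form a pair in $\mathcal R$. By Fact 5, $P(F_1)\le\frac12e^{-(r-m)^2/2}$.

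Choose $\xi_0\in F_1$ with $|\xi_0|=r$. There is an $\eta_0$ with $|\eta_0|\le r$ and $\|S\xi_0-T\eta_0\|\le r$. Choose $\eta_1$ with $|\eta_1|\le r-m$ and $|\eta_1-\eta_0|\le m$. Every $\eta$ within $m$ of $\eta_1$ has $(\xi_0,\eta)\in\mathcal R$, and so lies outside $F_2$. By Fact 5, $1-P(F_2)\ge\frac12e^{-(r-m)^2/2}$. Now apply Fact 6. □

Fix $0=u_0<u_1<\dots<u_p$ and $z\in\mathbb Z^p$, and put $\omega_i=|z|_u^{1/2}u_p^{1/4-b}u_i^b$. Rescaling both variables in (1.4) gives
$$N(g,z)-N(g,0)\le\kappa\sum_i\omega_iV(g_i).\tag{2.7}$$
Let $\tilde H_L\subset L^2$ consist of the functions supported on $(0,u_p]\times(0,L]$ that are constant on each $(u_{i-1},u_i]\times(x-1,x]$, $x\in\mathbb Z$. Let $H_L$ be the subspace of those with integral zero in the second variable. For compactly supported $\xi\in L^2$ and $x\in\mathbb Z$, set
$$T\xi(i,x)=\int_{(0,u_i]\times(-\infty,x]}\xi,\qquad S\xi(i,x)=T\xi(i,x+z_i).$$
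Since $|z_i|\le|z|_uu_i^{-1/2}$,
$$|S\xi(i,x)-T\xi(i,x)|\le(u_i|z_i|)^{1/2}|\xi|\le\omega_i|\xi|.\tag{2.8}$$

LEMMA 5. *For all sufficiently large integers $A$ and all $L>2A$, the images under $S$ and $T$ of the unit ball of $H_L$ are at Hausdorff distance at most* 1 *in the norm $\sup|F(i,x)|/w(i,x)$, where*
$$w(i,x)=\begin{cases}\kappa\omega_i+1,&A\le x\le L-A,\\3\omega_i+2,&\text{otherwise}.\end{cases}$$

PROOF. Given $\xi$ in the unit ball, we find $\eta$ in that ball with $|S\xi-T\eta|\le w$. The converse follows by using $-z$ and increasing $A$ by $\max|z_i|$.

If $|S\xi-T\xi|\le1$ everywhere, take $\eta=\xi$. Otherwise $|\int_R\xi|>1$ for a rectangle $R$ with $1<|R|\le q:=\max u_i|z_i|$. With the appropriate sign, $\xi'=\xi\pm1_R/|R|$ satisfies
$$|\xi'|^2\le1-1/q,\qquad|S\xi'-S\xi|\le1.$$

We claim that there are $\eta'\in\tilde H_L$ with $|\eta'|\le|\xi'|$, and constants $c_i$, such that
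$$|S\xi'(i,x)-T\eta'(i,x)-c_i|\le\kappa\omega_i,\qquad0\le x\le L.$$
If not, separation from a closed convex set gives an array $m(i,x)$, $0\le x\le L$, with zero row sums, such that
$$\langle m,S\xi'\rangle>|\xi'|N(g,0)+\kappa\sum_i\omega_iV(g_i).$$
Here $g_i(s)=\sum_{x\ge s}m(i,x)$, so that $V(g_i)=\sum_x|m(i,x)|$. The left side is at most $|\xi'|N(g,z)$, contradicting (2.7).

Put $Y(i,x)=T\eta'(i,x)+c_i$. Then $|S\xi-Y|\le\kappa\omega_i+1$ for $0\le x\le L$. Since $T\xi$ vanishes at $x=0$ and $x=L$, (2.8) gives $|Y|\le2\omega_i+1$ there. The array
$$Y(i,x)-Y(i,0)(1-x/A)^+-Y(i,L)(1-(L-x)/A)^+$$
vanishes at both ends, so it equals $T\eta$ for some $\eta\in H_L$. We have $|\eta-\eta'|\le C'A^{-1/2}$, with $C'$ independent of $\xi$ and $L$. Hence $|\eta|\le1$ for large $A$. The required bound holds on $[0,L]$ by construction, and outside $[0,L]$ by (2.8). □

We shall split $W$ into $M$ independent sheets and modify each one cell by cell. The cell boundaries are staggered, so that their larger errors are multiplied by $M^{-1/2}$.

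*Step 1: the construction.* We choose an integer $M\ge4$, a small $\delta>0$ and a large integer $L$, in this order. Constants $C_M$ depend only on $M$. Put $\theta=16^{1/M}$ and $n_j=16^j$, and call the powers of $\theta$ *grid times*.

Take $W$ from Lemma 2, using the construction of Fact 1 if $\mu>0$. On an enlarged space, write $W=M^{-1/2}(W_1+\dots+W_M)$ with independent sheets, whose indices are read modulo $M$.

For $j\ge1$, *window* $j$ is the time interval $(n_j,n_{j+M}]$. Let $\lambda_j$ be the power of 2 with $\lambda_j\le(l_{n_j}/n_j)^{1/2}<2\lambda_j$. Then $\lambda_j/\lambda_{j+1}\in\{2,4\}$. The *cells* of window $j$ are the half-open intervals $I\subset(0,1]$ between the squares of consecutive positive odd multiples of $L\delta\lambda_j/2$. Let $x_I$ be the left endpoint of $I$, and put $e_I=|I|/L$. For $t$ in the closure of $I$,
$$\tfrac23\delta(tl_{n_j}/n_j)^{1/2}\le e_I\le4\delta(tl_{n_j}/n_j)^{1/2}.\tag{2.9}$$
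Let $n_I^*=n_j\theta^p$ be the last grid time $v$ in the window with $x_I\le\theta t_v$. Discard $I$ if there is none.

Put $u_i=\theta^i-1$ for $i\le p$. Identify $(0,u_p]\times(0,L]$ affinely with $(n_j,n_I^*]\times I$. Projecting the normalized white noise of $W_j$ on $H_L$ gives a standard Gaussian vector $\xi_I$. Its contribution $Z_I$ to $W_j$ satisfies
$$Z_I(n_j\theta^i,x_I+e_Ix)=(n_je_I)^{1/2}T\xi_I(i,x).$$
The field $Z_I(v,t)$ is bilinear between these lattice points. It vanishes if $v\le n_j$ or $t\notin I$, and it is constant in $v\ge n_I^*$.

The $\xi_I$ are independent of each other and of the $\sigma$-field $\mathcal G$ generated by the remaining orthogonal components of the $M$ noises. Put
$$\hat K=E(K\mid\mathcal G)=K-M^{-1/2}\sum_IZ_I.$$
For a finite set $\mathcal V$ of times, write $[F]_{\mathcal V}=|(F(v)/v)_{v\in\mathcal V}|_{\mathcal V}$. This quantity increases with $\mathcal V$. Let $\Gamma_I=[\hat K(\cdot,x_I)]_{\mathcal V}$, with $\mathcal V$ the grid times in $(n_j,n_I^*]$. Call $I$ *regular* if $\Gamma_I\le2(x_Il_{n_j})^{1/2}$, and in that case set
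$$z_i=\big\lfloor-\hat K(v,x_I)/(ve_I)\big\rfloor,\qquad v=n_j\theta^i.$$
Replacing $\theta^i$ by $\theta^i-1$ decreases every coefficient in (1.3). Hence
$$|z|_u\le\Gamma_I/(e_In_j^{1/2})+C_M\le3/\delta+C_M.\tag{2.10}$$
So $(p,z)$ belongs to a finite set that does not depend on $L$. Choose $A\ge\max|z_i|$ so that Lemma 5 holds for all these pairs, and require $L\ge4^{M+3}(A+1)$.

Conditionally on $\mathcal G$, and independently for different cells, couple $\xi_I$ with $\eta_I$ by Lemmas 4 and 5 if $I$ is regular. Otherwise put $\eta_I=\xi_I$. Define $Z_I'$ from $\eta_I$ as $Z_I$ was defined from $\xi_I$. Given $\mathcal G$, the $\eta_I$ are independent standard Gaussian vectors. Therefore
$$W'=W+M^{-1/2}\sum_I(Z_I'-Z_I)$$
is a Brownian sheet, and $W'(\cdot,1)=W(\cdot,1)$. Its Kiefer process $K'$ defines our coupling by $\sum_{i\le n}B_i=-K'(n,\cdot)$.

*Step 2: bounds for a cell.* Put $\tau_I=(|\xi_I|\vee|\eta_I|)+c_0$, with $c_0$ the largest of the finitely many constants from Lemma 4. The $\tau_I$ are conditionally independent, and for each $0<s<1$,
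$$E\big(\exp(s\tau_I^2/2)\mid\mathcal G\big)\le C'.\tag{2.11}$$
Let $I$ be regular, $v=n_j\theta^i\in(n_j,n_I^*]$ and $t=x_I+e_Ix$, with $x$ an integer in $[A,L-A]$. By Lemma 5, (2.9) and (2.10),
$$|Z_I(v,t+e_Iz_i)-Z_I'(v,t)|\le\big\{\kappa\Gamma_I^{1/2}(n_I^*)^{1/4-b}v^b+C_M\delta^{1/2}(n_jx_Il_{n_j})^{1/4}\big\}\tau_I.\tag{2.12}$$
With 3 in place of $\kappa$, this holds for every integer $x$. Take $\delta$ so small that $C_M\delta^{1/2}\le1$. By (2.8) and interpolation, every cell then satisfies, for $t\in I$ and the same $v$,
$$|Z_I(v,t)-Z_I'(v,t)|\le C(tl_{n_j})^{1/4}(n_I^*)^{1/4-b}v^b\tau_I.\tag{2.13}$$

Until Step 5, $n$ is a large grid time and $t\le\theta t_n\wedge1$. All estimates hold wp 1, uniformly in $t$. Let $I_j$ be the cell of window $j$ containing $t$, if there is one.

By (2.11), the $m$th cell of window $j$ has $\tau_I^2\le6\log(jm)$, with finitely many exceptions. Hence $\tau_{I_j}^2\le Cd_n$ whenever $n_j\le16^Mn$. Since $|Z_I|\le(n_I^*|I|)^{1/2}\tau_I$, summing a geometric series gives
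$$K(v,t)-\hat K(v,t)=O(\rho_n)=o(a_n),\qquad v\le16^Mn.\tag{2.14}$$

Call the $M$ windows containing $n$ *current*. Their cells satisfy $n\le n_{I_j}^*$. By (2.13), the earlier windows contribute at most $CM^{-1/2}\psi_n(t)$ to $|W-W'|(n,t)$. Including the current ones,
$$|W(n,t)-W'(n,t)|\le C_M\psi_n(t).\tag{2.15}$$

*Step 3: a joint bound.* Fix $\varepsilon_0>0$ and assume also $t\ge\varepsilon_0t_n/2$. With $\mathcal V$ the grid times in $[16^{-M}n,16^Mn]$, put
$$y=y(t)=[K(\cdot,t)]_{\mathcal V}\big/\big(\sigma(t)(2l_n)^{1/2}\big).$$
Define $\hat y$ likewise from $\hat K$. The variable $2l_ny^2$ is dominated by a chi-square variable with a fixed number of degrees of freedom. As in Lemma 3, $y\le1+o(1)$.

Current cells have length $O(h_n)$. By Lemma 1 and (2.14), $\hat y(t')=y(t)+o(1)$ for $t'\le\theta t_n$ in the closure of a current $I_j$. Consequently
$$\Gamma_{I_j}\le(y+o(1))\sigma(t)(2l_n)^{1/2},\tag{2.16}$$
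and the current $I_j$ are eventually regular. We also have
$$2l_ny^2+\sum_{j\text{ current}}\tau_{I_j}^2\le(1+o(1))d_n.\tag{2.17}$$

To prove (2.17), note that the endpoints of current cells divide the range of $t$ into $O(k_n^{1/2})$ intervals. Choose a point $t'$ in each. By (2.11) and the conditional Jensen inequality,
$$E\exp\Big\{\frac s2\Big(2l_n\hat y(t')^2+\sum_{j\text{ current}}\tau_{I_j}^2\Big)\Big\}\le C',\qquad0<s<1.$$
The sum in parentheses therefore exceeds $s^{-2}d_n$ at some chosen point with probability $O(k_n^{1/2}e^{-d_n/(2s)})$. This is summable over grid times. Letting $s\uparrow1$ proves (2.17).

Finally, for current $j$,
$$\sigma(t)^{1/2}(2l_n)^{1/4}(n_{I_j}^*)^{1/4-b}n^b\le(\theta^{1/4}+o(1))a_n^{1/2}(t/t_n)^\mu.\tag{2.18}$$
If $\gamma>0$, then $\mu=0$ and $b=1/4$, and this follows from $\sigma^2(t)\le\theta\sigma^2(t_n)$. If $\gamma=0$, put $r=n_{I_j}^*/n\in[1,16^M]$. The definition of $n_I^*$ and regular variation give $t/t_n\le(\theta+o(1))r^{a-1}$. Now use $1/4-b=(1-a)(1/4-\mu)$.

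*Step 4: the error at grid times.* Write $\bar\rho=(t/t_n)^\mu\rho_n$, so that $\psi_n(t)\le C\bar\rho$, and put $\phi=-K(n,t)/n$. Up to an error $CM^{-1/2}\bar\rho$ from earlier windows, $(D+W-W')(n,t)$ equals $M^{-1/2}\sum_{j\text{ current}}E_j$, where
$$E_j=W_j(n,t+\phi)-W_j(n,t)+Z_{I_j}(n,t)-Z_{I_j}'(n,t).$$
By Lemma 1, (2.13) and (2.18), we always have $|E_j|\le C\bar\rho$. If $I_j$ does not exist, then $1-t=o(1)$. In that case $\phi=o(h_n)$ and $E_j=o(\bar\rho)$.

At most one current $j$ has $t$ within $(A+1)e_{I_j}$ of an endpoint of $I_j$. Indeed, by (2.9), this places $t^{1/2}$ within $8(A+1)\delta\lambda_j$ of an odd multiple of $L\delta\lambda_j/2$. For current $j<j'$, such multiples differ by at least $L\delta\lambda_{j'}/2$, whereas $\lambda_j\le4^M\lambda_{j'}$. Our choice of $L$ excludes two such indices.

For any other current cell $I=I_j$, write $n=n_j\theta^i$ and let $t'$ be either lattice point adjacent to $t$. The oriented interval $I'$ from $t'$ to $t'+e_Iz_i$ lies in the closure of $I$. By the definition of the projection,
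$$\begin{aligned}W_j([0,n]\times I')={}&Z_I(n,t'+e_Iz_i)-Z_I(n,t')\\&+W_j([0,n_j]\times I')+(z_i/L)W_j((n_j,n]\times I).\end{aligned}$$
Also $|t-t'|+|\phi-e_Iz_i|\le2e_I+o(h_n)$, by (2.14) and Lemma 1. Up to $o(\bar\rho)$, Lemma 1 now gives three bounds. The left side is within $C_M\delta^{1/2}\bar\rho$ of $W_j(n,t+\phi)-W_j(n,t)$. The last two terms are at most $C(n_j/n)^{1/2}\bar\rho$ and $C_M(\delta L)^{-1/2}\bar\rho$ in absolute value.

Since $Z_I-Z_I'$ is linear between the two points $t'$, (2.12), (2.16) and (2.18) yield
$$\begin{aligned}|E_j|\le{}&\kappa\theta^{1/4}(ya_n)^{1/2}(t/t_n)^\mu\tau_{I_j}\\&+\big\{C(n_j/n)^{1/2}+C_M\delta^{1/2}+C_M(\delta L)^{-1/2}+o(1)\big\}\bar\rho.\end{aligned}$$
By (2.17) and (1.2), $ya_n\sum\tau_{I_j}^2\le(1+o(1))\rho_n^2$. Moreover $\sum(n_j/n)^{1/2}\le4/3$. Summing over current $j$ and using the Cauchy–Schwarz inequality, we obtain
$$|D+W-W'|(n,t)\le\big\{\kappa\theta^{1/4}+CM^{-1/2}+C_M\delta^{1/2}+C_M(\delta L)^{-1/2}+o(1)\big\}\bar\rho.\tag{2.19}$$

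*Step 5: all $n$ and $t$.* The field $W-W'$ is linear in time between grid times. By (2.2), the bound (2.19) therefore extends to all $n$ and $\varepsilon_0t_n\le t\le t_n$, after adding $C(\theta-1)^{1/4}$ inside the braces. Choose $M$, then $\delta$, then $L$, to make the resulting constant less than $\kappa+\varepsilon$. These choices do not depend on $\varepsilon_0$. By (2.3), eventually
$$|Q_n(t)-K'(n,t)|\le(\kappa+\varepsilon)\bar\rho,\qquad\varepsilon_0t_n\le t\le t_n.$$

For $1/(n+1)\le t\le\varepsilon_0t_n$, we have $|Q_n(t)-K(n,t)|\le C\psi_n(t)+o(\bar\rho)$. If $\mu=0$, this follows from (2.2) and (2.3). If $\mu>0$, it follows from (2.4), because $\log^2x\le C'x^\mu$ and $l_nk_n^\mu=o(\rho_n)$. With (2.15), which also extends by interpolation,
$$|Q_n(t)-K'(n,t)|\le\big(C_M\varepsilon_0^{1/4-\mu}+o(1)\big)\bar\rho.$$
Taking $\varepsilon_0$ small finishes the proof. □

PROOF OF THEOREM 3. By Fact 4, any Kiefer process satisfies $\sup_{t\le m/n}|K(n,t)|=O(l_n^{1/2})$ wp 1, for fixed $m$. Taking $t=1/(n+1)$ gives, for every coupling,
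$$\Delta_n\ge k_n^\mu\big(nU_{1,n}-O(l_n^{1/2})\big).$$
Fact 3 now proves the lower bound.

For the upper bound, use Fact 1 and set $\sum_{i\le n}B_i=-K(n,\cdot)$. Fix $m\ge3$. By Fact 3, the range $nt\le m$ contributes at most $(1+o(1))l_nk_n^\mu$. By (2.4), the range $m\le x=nt\le k_n$ contributes at most
$$Ck_n^\mu\sup_{m\le x\le k_n}\big\{x^{1/4-\mu}l_n^{1/4}(l_n+\log x)^{1/2}+l_nx^{-\mu}\log^2x\big\}.$$
The first term in braces is $O(\rho_nk_n^{-\mu})$ if $\mu\le1/4$, and $O(l_n^{3/4})$ otherwise. In both cases it is $o(l_n)$. The second is an arbitrarily small multiple of $l_n$ when $m$ is large. □
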